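# Optimal Sample Complexity for Learning Safe Action Models with Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is safe if every plan it produces is valid in the real domain. The known sample bound for learning such models from partially observed trajectories requires each fluent to be observed in two consecutive states. If each value is shown independently with probability $p$, that bound grows as $1/p^2$. We give a linear-time algorithm that needs no consecutive observations. If the initial states of the training trajectories are shown, it is always safe and its sample complexity grows as $1/p$, even under correlated, value-dependent masking. If they are randomly masked too, it pays $1/p^2$ only for the actual effects of the domain. Allowing a small probability of an unsafe output reduces this cost to $1/p$ times a logarithm. All these results follow from one bound, which we prove optimal up to an absolute constant, jointly in all its parameters.

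## 1 Introduction

A planner needs a description of the preconditions and effects of its actions, and such descriptions are laborious to write. They can instead be learned from executed plans [Yang et al., 2007, Amir and Chang, 2008, Aineto et al., 2019], at the risk that the learned model produces plans that fail. The SAM learning algorithms [Stern and Juba, 2017, Juba et al., 2021] remove this risk by returning *safe* models.

Juba et al. [2023] (see also Le et al. [2024]) extended safe learning to partially observed states. Let $N$ be the number of action–fluent pairs. Their main sample bound, Theorem 3.5, assumes *$\eta$-bounded concealment*: at each step, each fluent is shown both immediately before and immediately after the action with probability at least $\eta$. Given $O((N+\ln(1/\delta))/(\epsilon\eta))$ trajectories, their algorithm PI-SAM then solves a $1-\epsilon$ fraction of new problems with probability $1-\delta$. If values are shown independently with probability $p$, then $\eta=p^2$. If a sensor reports at every second step, then $\eta=0$ and there is no guarantee.

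In this paper, we propose Tracking SAM (TR-SAM), which has the same completeness guarantee with $O(\Lambda)$ trajectories, where

$$
\Lambda=\frac1\epsilon\left(\frac Np+\min\left\{\frac{K+\ln(1/\delta)}{\eta},\ \frac{K\ln(N/\gamma)}{\rho\,p}\right\}\right).\tag{1}
$$

Here $K\le N$ is the total number of effects, and $p$ is a lower bound on the probability that a single value is shown. The parameter $\eta$ now has a weaker meaning: the fluent is shown after the action and at *any* earlier time. The parameter $\rho\in[p,1]$ compares visibility after and before actions, and equals $1$ under random masking. Finally, $\gamma\in[0,\delta]$ is the permitted probability of an unsafe output. With $\gamma=0$, TR-SAM is always safe, as PI-SAM is.

Up to a constant, (1) is never worse than the earlier bound. It improves on it in three ways.

- If initial states are shown, then $\eta=p$ for any masking of the later states. Under random masking this is a quadratic improvement in $1/p$, with no loss of safety.
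- If all states are randomly masked, $N/p^2$ falls to $N/p+K/p^2$ with no loss of safety. For $\gamma>0$ it falls to at most $(N+K\ln(N/\gamma))/p$.
- For $\gamma>0$, the single assumption $p>0$ suffices, even if no fluent is ever shown twice in a trajectory.

We also prove that every learner needs $\Omega(\Lambda)$ trajectories, whatever its running time or output representation. In particular, the gains that use $\gamma>0$ cannot be obtained with $\gamma=0$.

## 2 Background and Problem Definition

A *domain* has a set $F$ of Boolean fluents and a set $A$ of actions. A *literal* is a fluent or its negation, and a *state* assigns a value to every fluent. An *action model* gives each action $a$ two consistent sets of literals, $\mathit{pre}(a)$ and $\mathit{eff}(a)$. The action is applicable where $\mathit{pre}(a)$ holds. It makes $\mathit{eff}(a)$ true and changes nothing else. We write $\mathit{pre}^*$ and $\mathit{eff}^*$ for the real model. Throughout, $N=|A||F|$ and $\sum_a|\mathit{eff}^*(a)|\le K$, where $1\le K\le N$. We work with grounded domains.

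A *problem* $(I,G)$ consists of an initial state and a conjunction of goal literals. Executing a plan gives a *trajectory* $T=(s_0,a_1,s_1,\dots,a_h,s_h)$, whose $i$th *step* is the transition $\langle s_{i-1},a_i,s_i\rangle$. Problems are drawn from an unknown distribution $\mathcal P_D$ over solvable problems. A sound and complete planner, possibly randomized, solves them and so induces a distribution $\mathcal T_D$ over trajectories.

A *masking function* takes $T$ and randomly chooses, for each fluent $f$, a set $W_f\subseteq\{0,\dots,h\}$ of times at which its value is *shown*. All other values are hidden, and actions are always shown. The joint law of these sets may depend arbitrarily on $T$. The learner receives $m$ independent masked trajectories.

Several algorithms learn from partial observations, including ARMS [Yang et al., 2007], SLAF [Amir and Chang, 2008], FAMA [Aineto et al., 2019] and OffLAM [Lamanna et al., 2025]. Observed initial states are a common assumption, used for example by FAMA and in the experiments of Kikaj et al. [2026]. Gösgens et al. [2026] give conditions for recovering well-formed domains when entire predicates are hidden. Mordoch et al. [2024] prove upper and lower sample bounds for safe learning with conditional effects under full observability. For masked trajectories, the best sample bound for safe learning that we know of is that of Juba et al. [2023], whose assumption is adapted from Michael [2010]. Their second algorithm, EPI-SAM, makes further deductions and outputs a conformant planning problem, but is given the same sample bound.

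We call an action model *safe* if, whenever it allows an action in a state, the real model allows it too and yields the same successor [Juba et al., 2021]. All plans of such a model are valid. To make our lower bounds general, we let a learner output any *solver*, that is, any partial map from problems to plans. A solver is *safe* if all its plans are valid. It is *$\epsilon$-complete* if it returns a plan for a problem from $\mathcal P_D$ with probability at least $1-\epsilon$. A classical or conformant model, together with a complete planner, is a solver.

**Definition 2.1.** Let $0<\epsilon,\delta\le1/2$ and $0\le\gamma\le\delta$. An *$(\epsilon,\delta,\gamma)$-learner* outputs a solver that is safe with probability at least $1-\gamma$, and is both safe and $\epsilon$-complete with probability at least $1-\delta$.

We write $L=\ln(1/\delta)$. A positive number divided by zero is $\infty$.

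## 3 Tracking SAM Learning (TR-SAM)

TR-SAM reasons about *pairs* $(a,\ell)$ of an action and a literal. There are $2N$ pairs. A step $\langle s,a,s'\rangle$ *uses* $(a,\ell)$ if $\ell$ is true in $s$. The pair is *flipping* if $\neg\ell\in\mathit{eff}^*(a)$, so at most $K$ pairs are flipping.

The algorithm maintains three initially empty sets of pairs, called Allow, Keep and Flip. It also marks literals as *known* at positions in the input trajectories, starting with those that are shown.

**Observation 3.1 (TR-SAM Rules).** *Apply the following rules, in any order, to input steps $\langle s,a,s'\rangle$ and literals $\ell$.*

- *Rule 1 [allow]. If $\ell$ is known in $s$, add $(a,\ell)$ to Allow.*
- *Rule 2 [keep]. If $\ell$ is known in $s'$, add $(a,\ell)$ to Keep.*
- *Rule 3 [flip]. If $\ell$ is known in $s$ and $\neg\ell$ in $s'$, add $(a,\ell)$ to Flip.*
- *Rule 4 [track]. Suppose $\ell$ is known in $s$. If $(a,\ell)$ is in Keep, mark $\ell$ as known in $s'$. If it is in Flip, mark $\neg\ell$ as known in $s'$.*

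*Then every known literal is true, $\neg\ell\notin\mathit{pre}^*(a)$ for every $(a,\ell)$ in Allow, no pair in Keep is flipping, and every pair in Flip is flipping.*

Indeed, each rule preserves these four properties. Rules 1–3 are the rules of SAM and PI-SAM. Inferring hidden values, as Rule 4 does, is also part of SLAF, EPI-SAM and OffLAM. Our contribution concerns its effect on sample complexity.

After deduction, TR-SAM performs one statistical test. If $\ell$ is often shown before $a$ and never after it, the algorithm concludes that $a$ deletes $\ell$. This is an extreme case of the classical sign test. Observation counts have been used in other ways in ARMS and by Lamanna and Serafini [2024].

**Algorithm 1: TR-SAM**

*Input:* masked trajectories and a threshold $k\in\{1,2,\dots,\infty\}$.

1. Apply Rules 1–4 until nothing changes.
2. Let $c(a,\ell)$ be the number of input trajectories in which $\ell$ is shown (not merely inferred) immediately before some occurrence of $a$.
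3. Set $\mathrm{Guess}=\{(a,\ell):c(a,\ell)\ge k\}\setminus\mathrm{Keep}$.
4. Set $R=(\mathrm{Allow}\cap\mathrm{Keep})\cup\mathrm{Flip}\cup\mathrm{Guess}$.
5. Return $\mathit{pre}(a)=\{\neg\ell:(a,\ell)\notin R\}$ and $\mathit{eff}(a)=\{\neg\ell:(a,\ell)\in\mathrm{Flip}\cup\mathrm{Guess}\}$. Discard any action for which either set is inconsistent.

Each input step contributes $O(|F|)$ Horn implications of constant size, and their closure takes linear time [Dowling and Gallier, 1984]. Thus TR-SAM runs in time $O(N)$ plus the size of the input, counting one entry per fluent and state. Its output is a classical action model.

**Sample Complexity Analysis.** We describe a masking function by three numbers.

**Definition 3.2 (Bounded Masking).** Let $0\le\eta\le p\le\rho\le1$ and $p>0$. A masking function is *$(p,\eta,\rho)$-bounded* if the following hold for every fixed trajectory, fluent $f$, step $i\in\{1,\dots,h\}$ and set of steps $J$.

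- (V) *Visibility:* $\Pr[i-1\in W_f]\ge p$ and $\Pr[i\in W_f]\ge p$.
- (A) *Anchoring:* $\Pr[i\in W_f\text{ and }j\in W_f\text{ for some }j<i]\ge\eta$.
- (B) *Balance:* $\Pr[W_f\cap J\ne\emptyset]\ge\rho\Pr[W_f\cap(J-1)\ne\emptyset]$, where $J-1=\{i-1:i\in J\}$.

Only (V) is a restriction: (A) always holds with $\eta=0$, and (V) implies (B) with $\rho=p$. The following cases are of particular interest.

- *Bounded concealment*, with probabilities taken over the mask of each fixed trajectory, says that $\Pr[\{i-1,i\}\subseteq W_f]\ge\eta$. It implies $(\eta,\eta,\eta)$-boundedness.
- *Random masking* shows each value independently with probability $p$. It is $(p,p^2,1)$-bounded.
- *Polling* shows each fluent once every $1/p\ge2$ steps, with a uniformly random phase. It is $(p,0,1)$-bounded. More generally, any time-stationary mask independent of the trajectory has $\rho=1$.
- Any mask that satisfies (V) and *shows the initial state* is $(p,p,p)$-bounded.

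**Theorem 3.3.** *Suppose the masking function is $(p,\eta,\rho)$-bounded. Let $k=\lceil\rho^{-1}\log_2(4N/\gamma)\rceil$, with $k=\infty$ if $\gamma=0$. Then TR-SAM is an $(\epsilon,\delta,\gamma)$-learner whenever*

$$
m\ \ge\ \frac2\epsilon\left(\frac{4N}{p}+\min\left\{\frac{K+\ln(2/\delta)}{\eta},\ \frac{Kk+\ln(2/\delta)}{p}\right\}\right).
$$

*The right-hand side is $O(\Lambda)$. The safety guarantee holds for every $m$.*

The bound does not depend on trajectory length. The algorithm need not know $p$, $\eta$ or $K$, and it needs $\rho$ only when $\gamma>0$.

**Definition 3.4 (Adequate).** A set of pairs is *$\epsilon$-adequate* if a trajectory from $\mathcal T_D$ uses a pair outside it with probability at most $\epsilon$.

**Lemma 3.5 (Safety).** *With probability at least $1-\gamma/2$, the returned model is safe and permits every real trajectory that uses only pairs in $R$. If $\gamma=0$, this always holds.*

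**Lemma 3.6 (Progress).** *Let $R_0\subseteq R_1\subseteq\cdots$ be sets of pairs, and let $0=\Phi_0\le\Phi_1\le\cdots\le\Phi^*$. Here $R_t$ and $\Phi_t$ are determined by the first $t$ masked trajectories, and $\Phi^*$ is a constant. Fix $q_0>0$. Suppose that for every such history, and every next trajectory that uses a pair outside $R_t$, there is $q\in[q_0,1]$ such that*

$$
\Pr[\Phi_{t+1}-\Phi_t\ge1/q]\ge q
$$

*over the mask of that trajectory. If $m\ge\frac2\epsilon\big(\Phi^*+\frac{\ln(2/\delta)}{q_0}\big)$, then $R_m$ is $\epsilon$-adequate with probability at least $1-\delta/2$.*

Lemma 3.6 is a weighted variant of the standard conversion from mistake bounds to PAC bounds [Littlestone, 1989]. Both lemmas are proved in Section 6.1.

*Proof of Theorem 3.3.* It suffices to show that $R$ is $\epsilon$-adequate with probability at least $1-\delta/2$. By Lemma 3.5 and $\gamma\le\delta$, the model is then, with probability at least $1-\delta$, safe and able to execute the demonstrated plan for a $1-\epsilon$ fraction of problems.

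Consider running TR-SAM on the first $t$ trajectories. The sets Allow, Keep and Flip and the counts $c$ can only grow with $t$. We use the following fact for both terms of the minimum.

(∗) If the next trajectory uses a non-flipping pair $(a,\ell)\notin\mathrm{Allow}\cap\mathrm{Keep}$, then $|\mathrm{Allow}|+|\mathrm{Keep}|$ increases with probability at least $p$.

Indeed, $\ell$ is true on both sides of that step. Showing it before the step puts the pair in Allow, and showing it afterwards puts it in Keep. Apply (V) to whichever membership is missing.

*First term ($\eta>0$).* Take $q_0=\eta$ and

$$
R_t=(\mathrm{Allow}\cap\mathrm{Keep})\cup\mathrm{Flip},\qquad
\Phi_t=\frac{|\mathrm{Allow}|+|\mathrm{Keep}|}{p}+\frac{|\mathrm{Flip}|}{\eta}\le\frac{4N}p+\frac K\eta .
$$

Suppose the next trajectory uses a pair outside $R_t$. Let $i$ be the *earliest* step at which it does so, let $(a_i,\ell)$ be such a pair, and let $f$ be the fluent of $\ell$. If the pair is not flipping, (∗) gives the hypothesis of Lemma 3.6 with $q=p$.

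Suppose it is flipping. By (A), with probability at least $\eta$, the fluent $f$ is shown at time $i$ and at some time $j<i$. By the choice of $i$, steps $j+1,\dots,i-1$ use only pairs already in $\mathrm{Keep}\cup\mathrm{Flip}$. Rule 4 therefore carries the value of $f$ from time $j$ to time $i-1$, and Rule 3 adds $(a_i,\ell)$ to Flip. The hypothesis holds with $q=\eta$.

*Second term ($k<\infty$).* Take $q_0=p$ and $R_t=(\mathrm{Allow}\cap\mathrm{Keep})\cup\{(a,\ell):c(a,\ell)\ge k\}$, with

$$
\Phi_t=\frac1p\Big(|\mathrm{Allow}|+|\mathrm{Keep}|+\sum_{(a,\ell)\text{ flipping}}\min\{c(a,\ell),k\}\Big)\le\frac{4N+Kk}{p}.
$$

Suppose the next trajectory uses a pair outside $R_t$. If the pair is not flipping, apply (∗). If it is flipping, its count is below $k$ and, by (V), increases with probability at least $p$. In both cases the hypothesis holds with $q=p$.

For both terms $R_m\subseteq R$. In the second, this is because a pair with $c\ge k$ lies in Allow, and hence in $\mathrm{Allow}\cap\mathrm{Keep}$ or in Guess. Lemma 3.6 now gives the stated sample size. It is $O(\Lambda)$ because $K\ge1$ and $\gamma\le\delta\le1/2$. □

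## 4 Optimality of TR-SAM

We call a masking function *oblivious* if the law of $(W_f)_f$ depends only on the length of the trajectory. Our first lower bound holds separately for each oblivious mask, even if the learner knows that mask.

**Theorem 4.1.** *Let $\epsilon,\delta\le1/256$, $|F|\ge2\lceil\log_2|A|\rceil+2$ and $2|A|\le K\le N$, and let $p,\eta,\rho$ be as in Definition 3.2. Suppose an algorithm using $m$ trajectories is an $(\epsilon,\delta,\gamma)$-learner for all domains with these parameters and all problem distributions, in one of the following settings.*

*(a) The masking function is fixed and oblivious. On one-step trajectories, it shows each fluent at time $1$ with probability at most $p$, and at both times with probability at most $\eta$. In this case set $\rho=1$.*

*(b) The masking function is an arbitrary unknown $(p,\eta,\rho)$-bounded function, and $p\le1/4$.*

*Then $m=\Omega(\Lambda)$, with an absolute constant. In particular, no finite $m$ suffices if $\eta=\gamma=0$.*

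**The Hard Domains.** Use $\lceil\log_2|A|\rceil$ index fluents, a fluent $g$, and the remaining fluents $x_1,\dots,x_d$, so that $d\ge|F|/2$. Give each action a distinct code on the index fluents. Its precondition is that code, and it has the effect $g$.

An *item* is a pair $z=(a,j)$ with $a\in A$ and $j\le d$. A set $\theta$ of items specifies a domain, in which $a$ has the additional effect $x_j$ exactly when $(a,j)\in\theta$.

Let $I_a$ be the state with the code of $a$, with $g$ false, and with all of $x_1,\dots,x_d$ true. For $z=(a,j)$, let $I_z$ be the same state with $x_j$ false. The *decoy* of $a$ and the *probe* of $z$ are the one-step trajectories that apply $a$ in $I_a$ and in $I_z$, respectively.

Index fluents never change, so only $a$ can ever be applied from these states. Hence

$$
Q_z^+=(I_z,\ g\wedge x_j)\ \text{ is solvable iff } z\in\theta,\qquad
Q_z^-=(I_z,\ g\wedge\neg x_j)\ \text{ is solvable iff } z\notin\theta.
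$$

We specify distributions by assigning probabilities to probes and decoys. A probe stands for whichever of $Q_z^\pm$ is solvable, and a decoy stands for $(I_a,g)$. In each case it is the trajectory of the unique shortest plan.

The first term of (1) comes from adapting the forbidden-fluent construction of Mordoch et al. [2024] to masking.

**Lemma 4.2.** *In setting (a), $m\ge N/(16\epsilon p)$.*

**A Screening Game.** For the second term, we isolate the task of certifying effects.

**Definition 4.3.** A *screening game* has $n$ disjoint blocks of $b$ items each, and a hidden set $\theta$ with at most one item in each block. There are $m$ independent rounds. Each round has a random type, drawn from a fixed law that does not depend on $\theta$.

- *Reveal $B$*, with probability at most $u$ for each block $B$. The answer is $\theta\cap B$.
- *Test $z$*, with probability at most $v$ for each item $z$. The answer is "pass" if $z\in\theta$. Otherwise it is "pass" or "fail" by a fair coin.
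- *Idle*, with the remaining probability. There is no answer.

A player sees the types and answers and outputs a set $S$ of items. The player is *successful* if, for every $\theta$,

$$
\Pr[S\not\subseteq\theta]\le\gamma\qquad\text{and}\qquad\Pr\big[|\theta\setminus S|>n/16\big]\le\delta .
$$

**Lemma 4.4.** *If $nu\le1/2$, $v>0$ and $\gamma\le\delta\le1/256$, a successful player requires*

$$
m\ge\min\left\{\frac{n+L}{16\,nu},\ \frac{\ln(nb/\gamma)}{160\,v}\right\}.
$$

Lemmas 4.2 and 4.4 are proved in Section 6.2.

*Proof of Theorem 4.1.* In setting (b), consider the mask that shows the whole trajectory with probability $p$ and otherwise hides all values. It is oblivious and $(p,\eta,\rho)$-bounded. Lemma 4.2, whose conclusion does not involve $\eta$, therefore gives in both settings

$$
m\ge N/(16\epsilon p).\tag{2}
$$

Set

$$
\kappa=\min\{d,\lfloor K/|A|\rfloor-1\},\quad n=\kappa|A|,\quad b=\min\{\lfloor d/\kappa\rfloor,\lfloor1/\rho\rfloor\},\quad \mu=16\epsilon/n .
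$$

Then $K/3\le n\le K-|A|$. For each action, form $\kappa$ disjoint blocks of $b$ of its items. From now on, only items in these blocks are used. Every $\theta$ with at most one item per block gives a domain with at most $K$ effects.

In each setting we construct a distribution in which each probe of an item in $\theta$ has probability $\mu$. We then show that a player can simulate one masked trajectory from one round of a screening game. The player runs the learner and outputs the set $S$ of items $z$ for which the solver returns a plan for $Q_z^+$. A safe solver gives $S\subseteq\theta$, and an $\epsilon$-complete solver gives $|\theta\setminus S|\le\epsilon/\mu=n/16$. So the player is successful.

*Setting (a).* Here $b=1$. Select each item $z=(a,j)$ with probability $2\mu$, and then choose its probe or the decoy of $a$ by a fair coin. With the remaining probability $1-32\epsilon$, use a fixed decoy. Draw the mask independently.

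If $z$ was selected, call the round *reveal $\{z\}$* when $x_j$ is shown at both times, and *test $z$* when $x_j$ is shown at time $1$ only. All other rounds are idle. This is a screening game with $u=2\mu\eta$ and $v=2\mu p$.

Given the type of a round, the player draws the selection and the mask from their conditional law, which does not depend on $\theta$. The only value in the trajectory that can depend on $\theta$ is $x_j$ at time $1$.

- In an idle round, that value is hidden or no item was selected.
- In a reveal round, the player knows whether $z\in\theta$ and can generate the whole trajectory.
- In a test round, $x_j$ is hidden at time $0$, so the masked probe and decoy can differ only in $x_j$ at time $1$. That value is true if $z\in\theta$ and is a fair coin otherwise. The player sets it to true exactly on "pass".

The simulation is therefore exact.

*Setting (b).* We use masks that show only $s_0$, only $s_1$, or both states. The joint probabilities of trajectory and mask are as follows.

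| Trajectory | Only $s_0$ | Only $s_1$ | Both |
|---|---|---|---|
| Probe of $z\in\theta$ | $p\mu$ | $(1-p-\eta)\mu$ | $\eta\mu$ |
| Probe of $z\notin\theta$ | $p\mu$ | $2\rho p\mu$ | $2\rho p\mu$ |
| Decoy of $a$ | $0$ | $w_a$ | $1/(2\lvert A\rvert)$ |

Choose $w_a$ so that action $a$ has total probability $1/|A|$. We have $bp\le b\rho\le1$, $p\le1/4$ and $\kappa\mu\le1/(16|A|)$. The probes of $a$ thus have total probability at most $\kappa\mu(1+bp+4b\rho p)\le3\kappa\mu$, and so $w_a\ge0$.

Normalizing each row defines a masking function, which we extend by showing all other trajectories in full. It is $(p,\eta,\rho)$-bounded:

- In the first row, $s_0$ is shown with probability $p+\eta$, $s_1$ with probability $1-p\ge p+\eta$, and both with probability $\eta$.
- In the second row, both states are shown with probability $2\rho/(1+4\rho)\ge2p/(1+4p)\ge p$. The ratio of the probabilities of showing $s_1$ and $s_0$ is $4\rho/(1+2\rho)\ge\rho$.
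- In the third row, $s_1$ is always shown, and both states are shown with probability at least $1/2$.

Call the decoy of $a$ with only $s_1$ shown the *blank* of $a$. A probe of $(a,j)\in\theta$ with only $s_1$ shown is identical to this blank. Take the game whose reveal and test probabilities are exactly $u=\eta\mu$ and $v=8\rho p\mu$. The player simulates as follows.

- On a reveal, output the full probe of the revealed item. If there is no such item, output the blank of the block's action.
- On a failed test of $z$, output the probe of $z\notin\theta$, showing only $s_1$ or both states by a fair coin. On a passed test, output the blank of the item's action.
- Divide the probability of an idle round as follows. Give $p\mu$ to each probe with only $s_0$ shown, and $1/(2|A|)$ to each full decoy. Give the blank of each action $a$ the amount needed to make the total probability of $a$, over all types of round, equal to $1/|A|$.

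The last amount does not depend on $\theta$. It is nonnegative because

$$
\kappa(u+bv+bp\mu)\le\kappa\mu\left(\tfrac14+2+1\right)\le\frac1{2|A|}.
$$

Every non-blank observation now has the probability given by the table, and every action has the correct total probability. The blanks therefore have the correct probabilities too, and the simulation is exact.

*Combining the bounds.* In both settings, $nu\le32\epsilon\eta\le1/2$ and $nv\le128\epsilon\rho p$. Lemma 4.4 gives

$$
m\ge\min\left\{\frac{n+L}{512\,\epsilon\eta},\ \frac{n\ln(nb/\gamma)}{20480\,\epsilon\rho p}\right\}.\tag{3}
$$

For $\gamma>0$, it remains to replace $nb$ by $N$. We claim that

$$
\frac n\rho\ln\frac N\gamma\le\frac{2n}{\rho}\ln\frac{nb}{\gamma}+N.\tag{4}
$$

If $b=\lfloor d/\kappa\rfloor$, then $nb\ge N/4$, so $\ln\frac N{nb}\le\ln4\le\ln\frac{nb}\gamma$. Otherwise $b=\lfloor1/\rho\rfloor\ge1/(2\rho)$. Since $nb\le N$, we then have $\frac n\rho\ln\frac N{nb}\le2nb\ln\frac N{nb}\le2N/e$. Either case gives (4).

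Together, (2), (3), (4) and $n\ge K/3$ give $m=\Omega(\Lambda)$. □

**Comparison with PI-SAM.** Table 1 specializes the two theorems. Its upper bounds follow from the examples after Definition 3.2.

| | Masking | $\gamma$ | Juba et al. [2023] | Optimal rate, attained by TR-SAM |
|---|---|---|---|---|
| 1 | $s_0$ shown, the rest random | $0$ | $(N+L)/p^2$ | $(N+L)/p$ |
| 2 | $s_0$ shown, otherwise only (V) | $0$ | no bound | $(N+L)/p$ |
| 3 | Random | $0$ | $(N+L)/p^2$ | $N/p+(K+L)/p^2$ |
| 4 | Random | $\delta$ | $(N+L)/p^2$ | $N/p+\min\{(K+L)/p^2,\ K\ln(N/\delta)/p\}$ |
| 5 | Polling | $\delta$ | no bound | $(N+K\ln(N/\delta))/p$ |
| 6 | Only (V), $p\le1/4$ | $\delta$ | no bound | $N/p+K\ln(N/\delta)/p^2$ |
| 7 | Only bounded concealment | $0$ | $(N+L)/\eta$ | $(N+L)/\eta$ |

*Table 1: Sample complexity up to constants, with the common factor $1/\epsilon$ omitted. Optimality holds in the parameter range of Theorem 4.1.*

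The lower bounds in rows 1, 3, 4 and 5 follow from Theorem 4.1(a), and row 2 contains row 1 as a special case. Row 6 follows from part (b). Row 7 follows from part (a), applied to the mask that shows everything with probability $\eta$ and otherwise hides all values. In rows 5 and 6, learning with $\gamma=0$ is impossible.

Row 7 shows that the earlier bound cannot be improved in terms of the bounded concealment parameter alone. Rows 1, 3 and 4 show that it is not optimal for random masking, the example that motivated it.

## 5 Conclusion and Future Work

We determined, up to constants, the sample complexity of learning safe action models under bounded masking. Learning that an action preserves a literal takes only separate observations. Learning that it changes a literal takes either two observations of the fluent in one trajectory, linked by tracking, or a statistical comparison across trajectories. TR-SAM combines the two methods, and no learner does better in the worst case.

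Our results are theoretical, and we have not evaluated TR-SAM on benchmark domains. Natural next questions are the optimal rates when actions are also masked and when effects are conditional.

## 6 Supplementary Material

### 6.1 TR-SAM Sample Complexity Analysis

*Proof of Lemma 3.5.* Suppose first that every pair in Guess is flipping. By Observation 3.1, $\mathit{eff}(a)\subseteq\mathit{eff}^*(a)$ for every $a$, so the learned effects are consistent. The learned model allows $a$ in $s$ exactly when $(a,\ell)\in R$ for every literal $\ell$ true in $s$.

Consider such $a$ and $s$. Since $R\subseteq\mathrm{Allow}$, no literal false in $s$ is a real precondition of $a$. So $a$ is applicable in the real model. Now let $\ell$ be true in $s$. If $(a,\ell)\in\mathrm{Flip}\cup\mathrm{Guess}$, both models make $\ell$ false. Otherwise $(a,\ell)\in\mathrm{Keep}$, and both leave it true. The learned model is therefore safe, and it permits every real trajectory that uses only pairs in $R$.

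If $\gamma=0$, then Guess is empty and we are done. Otherwise, fix a non-flipping pair $(a,\ell)$ with fluent $f$. For one masked trajectory, let $U$ be the event that $\ell$ is shown immediately before some occurrence of $a$. Let $V$ be the event that $\ell$ is shown immediately after some occurrence of $a$.

Fix the underlying trajectory, and let $J$ be the set of steps that use $(a,\ell)$. Then $U$ is the event that $W_f$ meets $J-1$. Since the pair is not flipping, $\ell$ is true at every time in $J$, so $V$ holds whenever $W_f$ meets $J$. Applying (B) and averaging over trajectories gives $\Pr[V]\ge\rho\Pr[U]$.

The pair enters Guess only if at least $k$ input trajectories satisfy $U$ and none satisfies $V$. Let $\alpha=\Pr[U\setminus V]$. If $\alpha=0$, this has probability zero. Otherwise, extend the input to an infinite independent sequence. For the pair to enter Guess, the first $k$ members of this sequence that satisfy $U\cup V$ must all fail $V$. This has probability

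$$
\left(\frac{\alpha}{\alpha+\Pr[V]}\right)^k\le(1+\rho)^{-k}\le2^{-\rho k}\le\frac{\gamma}{4N}.
$$

A union bound over at most $2N$ pairs completes the proof. □

*Proof of Lemma 3.6.* Let $\Delta=\Phi_{t+1}-\Phi_t\ge0$. Condition on the history and on a next trajectory that uses a pair outside $R_t$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,

$$
\mathbb E[e^{-q_0\Delta}]\le1-q\,(1-e^{-q_0/q})\le1-q_0/2 .
$$

For any other next trajectory, this expectation is at most $1$.

Let $\chi_t$ indicate that $R_t$ is not $\epsilon$-adequate. When $\chi_t=1$, the next trajectory uses a pair outside $R_t$ with probability greater than $\epsilon$. Also $\chi_{t+1}\le\chi_t$. Hence

$$
\mathbb E[\chi_{t+1}e^{-q_0\Phi_{t+1}}]\le(1-q_0\epsilon/2)\,\mathbb E[\chi_te^{-q_0\Phi_t}].
$$

Iterating and using $\Phi_m\le\Phi^*$ gives $\Pr[\chi_m=1]\le\exp(q_0\Phi^*-q_0\epsilon m/2)\le\delta/2$. □

### 6.2 Lower Bound Lemmas with Proofs

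*Proof of Lemma 4.2.* Give each of the $d|A|$ probes probability $\nu=4\epsilon/(d|A|)$, and put the remaining probability on one decoy. For an item $z=(a,j)$, compare the domains $\theta=\emptyset$ and $\theta=\{z\}$. Both have at most $|A|+1\le K$ effects.

Couple the two samples by using the same initial states, actions and masks. They differ only if some probe of $z$ has $x_j$ shown at time $1$, which has probability at most $m\nu p$. Under $\theta=\{z\}$, the problem $Q_z^-$ is unsolvable, so the solver returns a plan for it with probability at most $\gamma$. Under $\theta=\emptyset$, it therefore does so with probability at most $\gamma+m\nu p$.

Under $\theta=\emptyset$, an $\epsilon$-complete solver returns plans for at least $3/4$ of the problems $Q_z^-$. Averaging over $z$ gives $\frac34(1-\delta)\le\gamma+m\nu p$. Hence $m\nu p\ge1/2$, and $m\ge d|A|/(8\epsilon p)\ge N/(16\epsilon p)$. □

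*Proof of Lemma 4.4.* Suppose $m$ is below the first term of the minimum, so that $mnu\le\max\{n,L\}/8$. Put $r=16mv$. Call an item *weak* if its block is never revealed and the item is tested at most $r$ times. Weakness depends only on the types of the rounds.

*Step 1: many items are weak.* Let $X$ be the number of reveal rounds. If $n\ge L$, then $\mathbb EX\le n/8$, so $\Pr[X\le n/4]\ge1/2$. If $n<L$, then

$$
\Pr[X=0]\ge(1-nu)^m\ge e^{-2mnu}\ge\delta^{1/4}.
$$

In both cases, $\Pr[X\le n/4]\ge\delta^{1/4}$.

Condition on which rounds are reveals. Each other round is a test with probability at most $nbv/(1-nu)\le2nbv$. By Markov's inequality, with conditional probability at least $1/2$, there are at most $4mnbv=rnb/4$ tests.

When both events hold, at most $nb/4$ items lie in revealed blocks, and at most $nb/4$ items are tested more than $r$ times. So with probability at least $\delta^{1/4}/2$, at least $nb/2$ items are weak.

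*Step 2: the player must output weak items.* Draw $\theta$ at random, independently across blocks and independently of the types. In each block, choose no item with probability $1/2$, and each single item with probability $1/(2b)$. The two guarantees of a successful player remain valid after averaging over $\theta$.

Fix types for which at least $nb/2$ items are weak, and let $Z$ be the number of weak items in $\theta$. Then $Z\le n$ and $\mathbb EZ\ge n/4$, so $\Pr[Z\ge n/8]\ge1/8$.

Let $C$ be the event that $S$ contains weak items from at least $n/16$ distinct blocks. It holds whenever $Z\ge n/8$ and $|\theta\setminus S|\le n/16$. Since $\delta\le1/256$ implies $\delta\le\delta^{1/4}/64$, we obtain

$$
\Pr[C]\ge\frac{\delta^{1/4}}{16}-\delta\ge\frac{3\,\delta^{1/4}}{64}\ge3\gamma.\tag{5}
$$

*Step 3: outputting weak items risks an error.* Condition on the player's view, which consists of the types, the answers and its own random bits. The view determines $S$ and whether $C$ holds. The blocks remain independent, because both the prior and the likelihood factor over blocks.

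Consider a weak item $z$ in block $B$ that was tested $t\le\lfloor r\rfloor$ times. If it failed a test, then $z\notin\theta$. Otherwise, compare the hypotheses $\theta\cap B=\emptyset$ and $\theta\cap B=\{z\}$. The block was never revealed, and tests of its other items have the same law under both. The prior ratio is $b$ and the likelihood ratio is $2^{-t}$. In either case,

$$
\Pr[z\in\theta\mid\text{view}]\le\frac1{1+b\,2^{-\lfloor r\rfloor}}.
$$

Let $y=\lceil n/16\rceil\,b\,2^{-\lfloor r\rfloor}$. For any view in $C$, independence and Bernoulli's inequality give

$$
\Pr[S\subseteq\theta\mid\text{view}]\le\big(1+b\,2^{-\lfloor r\rfloor}\big)^{-\lceil n/16\rceil}\le\frac1{1+y}.
$$

Therefore

$$
\gamma\ge\Pr[C]\cdot\frac{y}{1+y}.\tag{6}
$$

The right-hand side is positive. For $\gamma=0$ this is a contradiction, which proves the lemma in that case.

Let $\gamma>0$. By (5) and (6), $y/(1+y)\le1/3$. Hence $y\le1/2$, which forces $r\ge1$. Using (5) and (6) again, with $\delta\ge\gamma$,

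$$
\gamma\ge\frac{3\gamma^{1/4}}{64}\cdot\frac{2y}{3},\qquad\text{so}\qquad y\le32\,\gamma^{3/4}.
$$

It follows that $2^r\ge nb\,\gamma^{-3/4}/512$, and thus

$$
r+9\ge\tfrac34\log_2(nb/\gamma)\ge\ln(nb/\gamma).
$$

Since $r\ge1$, we have $10r\ge\ln(nb/\gamma)$. Substituting $r=16mv$ gives $m\ge\ln(nb/\gamma)/(160v)$. □
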